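# Sharp Error Growth in Deterministic Positive Semidefinite Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a rank $r$ symmetric positive semidefinite (SPSD) matrix from $k$ overlapping principal submatrices, each corrupted by adversarial noise of size $\epsilon$. Bishop and Yu bounded the error of sequential Procrustes alignment by a quantity of order $\sqrt\epsilon\,(4+12/v)^{k-1}$, where $v$ measures the conditioning of the overlaps, and conjectured a linear dependence on $\epsilon$. We prove a linear bound under weaker assumptions, with base $(1+\kappa)/2$ for a condition number $\kappa\le v^{-1/2}$. For every $r\ge3$, we show that exponential growth is unavoidable for any method and that this base is asymptotically optimal as $\kappa\to\infty$, including the constant $1/2$. For ranks one and two the growth is polynomial: the minimax errors at small noise are of order $k\epsilon/\sqrt v$ and $k^2\epsilon/v$. For rank three, a modified algorithm attains a base of order $v^{-1/4}$, which is optimal.

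## 1 Introduction

Covariance and kernel matrices are often measured a few variables at a time. A recording device may reach only part of a neural population in one session, and separate studies may share only some of their features. The data then consist of overlapping principal submatrices, or blocks, of an SPSD matrix $A=CC^T$ with $C\in\mathbb R^{n\times r}$.

Each block determines its rows of $C$ up to an orthogonal transformation. Bishop and Yu [1] proposed to factor the blocks separately and align each factor with the rows already placed. This is exact without noise when each block meets the union of its predecessors in a submatrix of rank $r$. With noise, they proved [1, Theorem 4 and appendix equation (1)]

$$\|A-\hat A\|_F\le 2G^{k-1}L\|C\|_F\sqrt{r\epsilon}+G^{2k-2}L^2r\epsilon,\qquad G=4+12/v. \tag{1}$$

Here $L\ge1$ diverges when two nonzero eigenvalues of a block approach each other.

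This bound does not tell us whether the exponential factor comes from the proof, the algorithm or the problem. The answer depends on the rank. In the plane, the angle assigned to a new block is an average of earlier angles plus noise, so errors only add. In three dimensions, two different rotations always agree on a line. A block can therefore agree exactly with three earlier blocks on one row each, while being rotated much further than any of them.

**Contributions** Our results are as follows.

1. We replace (1) by a bound that is linear in $\epsilon$, needs no eigenvalue gaps and has base $(1+\kappa)/2$ (Theorem 1).
2. We prove lower bounds for all estimators. They show that the base is asymptotically optimal for each $r\ge3$, and that the power of $v$ is nearly optimal for large rank (Theorems 2 and 3).
3. We determine the minimax error up to absolute constants for ranks one and two (Theorem 4).
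4. We give an algorithm for rank three whose base has the optimal order in $v$ (Theorem 5).

### 1.1 Related Work

Later analyses of block completion have mostly assumed random noise. Chang, Zheng and Allen [2] prove an entrywise bound for the algorithm of [1] on sample covariances. Zhou, Cai and Lu [3] align pairs of randomly sampled blocks. Zheng and Tang [4] obtain entrywise bounds along chains in which consecutive blocks overlap in rank $r$. That condition is stronger than the one in [1], and it excludes our exponential examples. Zheng, De and Kunisky [5] synchronize all overlaps jointly and give lower bounds for detection. Liu, Tian and Tang [6] prove an upper bound for rectangular data in which errors multiply along a chain.

Linear dependence on bounded noise is known in neighboring models. Chaudhury, Khoo and Singer [7] prove it for relaxations of point cloud registration, with an instance-dependent constant. The closest analogue of Theorem 1 is due to Arias-Castro and Vishwanath [8], for sequential lateration from distances. Their bound grows at each step by an unspecified constant times an aspect ratio, and their lower bound concerns only the linear dependence on the noise. We know of no earlier exponential lower bound for all estimators under the conditions of [1].

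We borrow four tools. The local factors are controlled by a lemma of Tu et al. [9]. The role of the two smallest singular values in the real Procrustes problem is classical [10]. The recentering in Theorem 1 is the update used for streaming enclosing balls [11]. The passage from an infinitesimal motion $\Delta$ to the pair $C\pm\Delta$ is the averaging technique of rigidity theory [12], a subject connected to matrix completion in [13].

## 2 Preliminaries

### 2.1 Sampling and Noise

Let $k\ge2$, and let $\rho_1,\dots,\rho_k\subseteq[n]$ index the blocks in the order in which they are processed. Write $A_l=A(\rho_l,\rho_l)$. For $l\ge2$, the overlap is $\iota_l=\rho_l\cap\bigcup_{j<l}\rho_j$, and $S_l=A(\iota_l,\iota_l)$. Eigenvalues are listed in decreasing order. We assume throughout:

> **(A1)** $A$ is SPSD of rank $r$, and $\bigcup_l\rho_l=[n]$.
>
> **(A2)** $\operatorname{tr}A_l\le b^2$ for all $l$, and $\lambda_r(S_l)\ge vb^2>0$ for all $l\ge2$.
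>
> **(A3)** We observe symmetric matrices $\tilde A_l$ with $\|\tilde A_l-A_l\|_F\le\epsilon\le b^2$.

The parameters $b,v,\epsilon$ are those of [1, Theorem 4], whose hypotheses imply ours. After dividing the matrices and $\epsilon$ by $b^2$, we take $b=1$. In particular $v\le1$.

### 2.2 Additional Notation

Vectors are rows, $c_i$ is row $i$ of $C$, and $\sigma_a(X)=\lambda_a(X^TX)^{1/2}$. Row $i$ is *introduced* by block $j(i)=\min\{l:i\in\rho_l\}$. For $r\ge2$ define

$$\kappa_l=\left(\frac{\operatorname{tr}S_l}{\lambda_{r-1}(S_l)+\lambda_r(S_l)}\right)^{1/2},\qquad\text{so that}\qquad \sqrt{r/2}\le\kappa_l\le\frac1{\sqrt{2v}}.$$

For $r=2$ this gives $\kappa_l=1$. We also set $\kappa_l=1$ for $r=1$.

The minimax error is $\mathcal R_r(k,v,\epsilon)=\inf\sup\|A-\hat A\|_F$. The supremum is over all $n$, index sets, matrices and observations satisfying (A1)–(A3). The infimum is over all functions $\hat A$ of the index sets, observations and parameters. We write $\mathcal R_r(k,v,\epsilon;\kappa)$ when the supremum is restricted by $\max_l\kappa_l\le\kappa$.

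## 3 The Algorithms

The first algorithm is that of [1], with negative eigenvalues set to zero. Ties may be broken arbitrarily.

**Algorithm 1** (Bishop and Yu)

1. For each $l$, let $\hat C_l$ have as columns the $r$ leading unit eigenvectors of $\tilde A_l$, scaled by $\max\{\lambda_a(\tilde A_l),0\}^{1/2}$. Index its rows by $\rho_l$.
2. Set $\hat W_1=I$ and $\hat C(\rho_1,:)=\hat C_1$. For $l=2,\dots,k$:
   - (a) Choose $\hat W_l\in O(r)$ minimizing $\|\hat C(\iota_l,:)-\hat C_l(\iota_l,:)W\|_F$.
   - (b) Set $\hat C(\rho_l\setminus\iota_l,:)=\hat C_l(\rho_l\setminus\iota_l,:)\hat W_l$.
3. Return $\hat A=\hat C\hat C^T$.

In rank three, two independent rows determine an orthogonal matrix once its determinant is known. Our second algorithm uses the whole overlap only to find the determinant.

**Algorithm 2** ($r=3$). Insert the following between steps 2a and 2b.

1. Split $\iota_l$ into the rows introduced by block $l-1$ and the remaining rows. Let $J$ be the part with the larger $\sigma_2(\hat C_l(J,:))$, where an empty part has value zero.
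2. Replace $\hat W_l$ by a minimizer of $\|\hat C(J,:)-\hat C_l(J,:)W\|_F$ among orthogonal $W$ with $\det W=\det\hat W_l$.

This constrained problem is solved by one $3\times3$ singular value decomposition.

## 4 The General Case

**Theorem 1.** *Let $\Gamma=\sum_{l=2}^k\sqrt{l-1}\,\prod_{j=l+1}^k\frac{1+\kappa_j}{2}$. Algorithm 1 satisfies*

$$\|A-\hat A\|_F\le 30\,k\,\Gamma\,v^{-3/2}\epsilon .$$

*If $\epsilon\le v^{3/2}/(10\Gamma)$, then $\|A-\hat A\|_F\le18\,k\,\Gamma\,\epsilon/v$. Moreover, with $\kappa=\max_l\kappa_l$,*

$$\Gamma\le k^{3/2}\quad(r\le2),\qquad \Gamma\le32\left(\frac{1+\kappa}2\right)^{k-2}\quad(r\ge3).$$

This proves the conjecture of [1], and $\epsilon=0$ gives exact recovery. The base falls from $4+12/v$ to at most $\frac12+(8v)^{-1/2}$ for $r\ge3$, and to $1$ for $r\le2$. Since $\Gamma\le(k-1)^{3/2}v^{-(k-2)/2}$, the new bound never exceeds even the second term of (1).

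The proof, given in the appendix, tracks a ball containing all the rotations computed so far. Up to noise, the next rotation lies within about $\kappa$ radii of the center. Moving the center toward it multiplies the radius by only $(1+\kappa)/2$.

The next theorem shows that no method has a substantially smaller base.

**Theorem 2.** *Let $r,k\ge3$, $\kappa^2\ge2r+6$ and $v\le\frac29\kappa^{-4}$. Then*

$$\mathcal R_r(k,v,\epsilon;\kappa)\ge\min\left\{\left(\tfrac12\sqrt{\kappa^2-r-3}\right)^{k-3}\epsilon,\ \tfrac17\right\}.$$

*Consequently, for every $v\le1/(18(r+3)^2)$,*

$$\mathcal R_r(k,v,\epsilon)\ge\min\left\{(288v)^{-(k-3)/4}\epsilon,\ \tfrac17\right\}. \tag{2}$$

Under these hypotheses, every limit point of $\left(\sup_{\epsilon}\mathcal R_r(k,v,\epsilon;\kappa)/\epsilon\right)^{1/k}$ as $k\to\infty$ lies in

$$\left[\tfrac12\sqrt{\kappa^2-r-3},\ \tfrac12(\kappa+1)\right].$$

The ratio of the endpoints tends to $1$ as $\kappa\to\infty$. The example has blocks of size at most $r+2$, and only two of them contain any noise.

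We next consider the power of $v$ when $k$ is fixed.

**Theorem 3.** *Let $r\ge2^{k-1}$ and $v\le1/(4kr)$. Then*

$$\mathcal R_r(k,v,\epsilon)\ge\min\left\{r^{-1/2}(16krv)^{-(k-1)/2}\epsilon,\ \frac1{2kr}\right\}.$$

For fixed $k$ and small noise, Theorem 1 gives $O(v^{-k/2}\epsilon)$. In a bound valid for all ranks, the exponent $k/2$ therefore cannot be lowered by more than $1/2$, even with constants depending on $k$ and $r$.

In all our lower bounds, the observations are principal submatrices of a single SPSD matrix $\tilde A$, as in the noise model of [1].

## 5 The Case of Rank at Most Three

For the two smallest ranks, the dependence on $k$, $v$ and $\epsilon$ can be determined up to absolute constants.

**Theorem 4.** *Let $k\ge3$, $v\le1/8$ and $\epsilon\le\frac1{10}(v/k)^{3/2}$. Then*

$$\frac{k\epsilon}{6\sqrt v}\le\mathcal R_1(k,v,\epsilon)\le\frac{7k\epsilon}{\sqrt v},\qquad \frac{k^2\epsilon}{150\,v}\le\mathcal R_2(k,v,\epsilon)\le\frac{26k^2\epsilon}{v}.$$

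*Algorithm 1 attains both upper bounds.*

Three is thus the first rank at which exponential growth occurs. At this rank the optimal base, as a function of $v$ alone, has order $v^{-1/4}$. The lower bound is (2), and the upper bound is as follows.

**Theorem 5.** *For $r=3$, Algorithm 2 satisfies*

$$\|A-\hat A\|_F\le130\,k^{5/2}v^{-3/2}\,(4/v)^{(k-2)/4}\,\epsilon .$$

The idea is that aligning with block $l-1$ alone adds error without amplifying it, whereas aligning with older rows skips a step. Amplification by order $v^{-1/2}$ can then compound only once in two steps.

## 6 Discussion

When the rank is at least three, overlaps of rank $r$ guarantee exact recovery but can leave the matrix exponentially sensitive to noise. Sequential Procrustes alignment has the asymptotically best worst-case base in terms of $\kappa$. At small noise it is minimax optimal up to constants in ranks one and two.

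These statements concern the worst sampling pattern. On a particular pattern, a global method such as [5] or [7] may do much better. We have also not determined the optimal base in terms of $v$ alone for fixed $r\ge4$. Our results place its order between $v^{-1/4}$ and $v^{-1/2}$.

# Appendix

## A Proofs of the Main Results

The proofs use Lemmas 1–3 of Appendix B and the following metric on $O(r)$:

$$d(U,V)=\max_{x\ne0}\angle(xU,xV),\qquad \|U-V\|_2=2\sin\big(d(U,V)/2\big).$$

If $d(U,V)<\pi$, then $UV^T$ is a direct sum of plane rotations and an identity, and $d(U,V)$ is its largest angle. Scaling these angles by $\tau\in[0,1]$ gives a point at distance $\tau d(U,V)$ from $V$ and $(1-\tau)d(U,V)$ from $U$.

For the upper bounds, we use the notation $\xi,P_l,q_i,W_l,D$ of Lemma 1. The alignment problem at step $l$, on a set $J\subseteq\iota_l$, has the form of Lemma 2 with

$$X=C(J,:),\quad P=P_l(J,:),\quad Y=\hat C(J,:),\quad V_i=W_{j(i)},$$

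and with solution $W_l$. The rows of $E$ are $q_iW_{j(i)}$ and come from at most $l-1$ blocks. Hence

$$\|X\|_F\le1,\qquad \|E\|_F+2\|P\|_F\le3\sqrt{l-1}\,\xi=6.6\sqrt{l-1}\,\epsilon/\sqrt v. \tag{3}$$

### A.1 Proof of Theorem 1

*Proof.* Put $\eta_l=5\sqrt{l-1}\,\epsilon/v$, so the last quantity in (3) is at most $\sqrt{2v}\,\eta_l$. Define

$$u_1=0,\qquad u_l=\tfrac{1+\kappa_l}2u_{l-1}+\eta_l .$$

This sequence is nondecreasing, and $u_k=5\Gamma\epsilon/v$.

First suppose $\epsilon\le v^{3/2}/(10\Gamma)$, that is, $u_k\le\sqrt v/2$. We claim that for each $l$ there are $Q\in O(r)$ and $\alpha\in[0,\pi/4]$ with

$$d(W_j,Q)\le\alpha\quad(j\le l),\qquad \sin2\alpha\le u_l. \tag{4}$$

For $l=1$, take $Q=W_1$ and $\alpha=0$. Suppose $Q,\alpha$ satisfy (4) for $l-1$. Then $\sin\alpha\le u_{l-1}/\sqrt2$. For $J=\iota_l$, the quantity $\gamma$ of Lemma 2 satisfies

$$\gamma\le u_{l-1}/\sqrt2+\sqrt2\,\eta_l\le\sqrt2\,u_l<\sqrt v\le\sigma_r(X).$$

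Lemma 2(a) gives $\det W_l=\det Q$. If $r=1$, this means $W_l=Q$, and the step is complete.

If $r\ge2$, apply Lemma 2(b), where $s\ge\sqrt{2v}$ and $\|X\|_F/s=\kappa_l$. The angle $\theta=d(W_l,Q)$ is less than $\pi/2$, and

$$\sin\theta\le\kappa_l\sin\alpha+\eta_l\le\sqrt2\,u_l\le1/\sqrt2 .$$

Thus $\theta\le\pi/4$. If $\theta\le\alpha$, keep $Q$ and $\alpha$. Otherwise move $Q$ a distance $(\theta-\alpha)/2$ toward $W_l$. All of $W_1,\dots,W_l$ lie within $\alpha'=(\alpha+\theta)/2\le\pi/4$ of the new center. Since $\cos\theta\le\cos\alpha$,

$$\sin2\alpha'=\sin(\alpha+\theta)\le\cos\alpha\,(\sin\alpha+\sin\theta)\le\tfrac{1+\kappa_l}2\sin2\alpha+\eta_l\le u_l .$$

This proves (4). At $l=k$ it gives $D\le2\sin\alpha\le\sqrt2\,u_k$. Lemma 1 and $\Gamma\ge1$ now give the bound $18k\Gamma\epsilon/v$.

If instead $u_k>\sqrt v/2$, then $D\le2<4u_k/\sqrt v=20\Gamma v^{-3/2}\epsilon$. Lemma 1 gives the bound $30k\Gamma v^{-3/2}\epsilon$, which therefore holds in both cases.

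For $r\le2$ we have $\Gamma=\sum_{l=2}^k\sqrt{l-1}\le k^{3/2}$. For $r\ge3$, the number $g=(1+\kappa)/2$ is at least $(1+\sqrt{3/2})/2>10/9$. By Cauchy–Schwarz,

$$\Gamma\le g^{k-2}\sum_{m\ge1}\sqrt m\,(0.9)^{m-1}\le g^{k-2}\sqrt{10\cdot100}\le32\,g^{k-2}.\qquad\square$$

### A.2 Proof of Theorem 2

*Proof.* Let $t=\frac12\sqrt{\kappa^2-r-3}$, so $t^2\ge(r+3)/4\ge3/2$. We construct $C$ and $\Delta$ for Lemma 3 and normalize at the end.

*The construction.* Let $f_1,f_2,\dots$ be the periodic sequence $e_1,e_2,e_3,e_1,\dots$ of standard basis vectors, and put

$$y_l=\sqrt2\,(f_l-t^{-1}f_{l-1}),\qquad z_l=f_l-t^{-2}f_{l-2}.$$

The rows of $C$ and the blocks are as follows.

- Block 1 consists of $e_1,e_2,e_3$ and the padding rows $e_4/t,\dots,e_r/t$.
- Each block $l\ge2$ introduces two new rows, $y_{l+1}$ and $z_{l+2}$.
- The first two overlaps are $\iota_2=\iota_3=\rho_1$.
- For $l\ge4$, the overlap consists of $f_l$ and the padding rows from block 1, the row $y_l$ from block $l-1$, and the row $z_l$ from block $l-2$.

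Fix $h\in[0,1]$. Put $\omega_1=0$ and $\omega_l=ht^{l-k}f_l$ for $2\le l\le k$. Let $\Theta_l$ be the skew-symmetric matrix with $x\Theta_l=\omega_l\times x$ on the span of $e_1,e_2,e_3$, and zero on its orthogonal complement. Row $i$ of $\Delta$ is $c_i\Theta_{j(i)}$. The matrix $H$ of Lemma 3 then has entries

$$H(i,i')=c_i\big(\Theta_{j(i)}-\Theta_{j(i')}\big)c_{i'}^T. \tag{5}$$

*Noise and separation.* For $l\ge4$, the vectors $\omega_l$, $\omega_l-\omega_{l-1}$ and $\omega_l-\omega_{l-2}$ are multiples of $f_l$, $y_l$ and $z_l$ respectively. So $c_i\Theta_{j(i)}=c_i\Theta_l$ for every $i\in\rho_l$, and $H_l=0$. Also $H_1=0$.

For each $l\ge2$, the entries of $H$ between block 1 and the two new rows of block $l$, counted in both orders, have squared sum

$$2\big(|\omega_l\times y_{l+1}|^2+|\omega_l\times z_{l+2}|^2\big)=6|\omega_l|^2.$$

By (5), these are the only nonzero entries of $H_l$ when $l=2,3$. Therefore

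$$\max_l\|H_l\|_F=\sqrt6\,ht^{3-k},\qquad\|H\|_F\ge\sqrt6\,h. \tag{6}$$

*Conditioning.* Let $l\ge4$ and $X=C(\iota_l,:)$. In the basis $f_l,f_{l-1},f_{l-2},e_4,\dots,e_r$, we have $X^TX=M\oplus t^{-2}I_{r-3}$, where

$$M=\begin{pmatrix}4&-2t^{-1}&-t^{-2}\\-2t^{-1}&2t^{-2}&0\\-t^{-2}&0&t^{-4}\end{pmatrix}.$$

The elementary symmetric functions of its eigenvalues $\mu_1\ge\mu_2\ge\mu_3>0$ are

$$s_1=4+2t^{-2}+t^{-4},\qquad s_2=4t^{-2}+3t^{-4}+2t^{-6},\qquad s_3=2t^{-6}.$$

It follows that $\mu_2+\mu_3\ge s_2/s_1\ge t^{-2}$ and $\mu_3\ge s_3/s_2\ge\frac29t^{-4}$. Also $\|X\|_F^2\le4+rt^{-2}$ and $\|X\Theta_l\|_F^2\le3t^{-2}$. By Lemma 3, the overlap matrices of both $A^\pm$ satisfy

$$\lambda_{r-1}+\lambda_r\ge t^{-2},\qquad\lambda_r\ge\tfrac29t^{-4},\qquad\operatorname{tr}\le4+(r+3)t^{-2}=\kappa^2t^{-2}\le8.$$

These inequalities also hold for $l=2,3$, where the overlap matrix is $I_3\oplus t^{-2}I_{r-3}$. Hence $\kappa_l\le\kappa$ for all $l$. The two new rows add at most $3+2t^{-2}+t^{-4}+3\le8$ to the trace of a block, so every block has trace at most $16$.

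*Normalization.* Divide $C$ and $\Delta$ by $4$. Then (A2) holds with $b=1$, because $\frac29(2t)^{-4}\ge\frac29\kappa^{-4}\ge v$. Both quantities in (6) are divided by $16$. With $h=\min\{1,16t^{k-3}\epsilon/\sqrt6\}$, Lemma 3 gives the lower bound $\min\{t^{k-3}\epsilon,\sqrt6/16\}$, and $\sqrt6/16>1/7$.

For (2), choose $\kappa^4=2/(9v)$. Then $\kappa^2\ge2r+6$, so $t^2\ge\kappa^2/8$ and $t^4\ge1/(288v)$. $\square$

### A.3 Proof of Theorem 3

*Proof.* Let $t=(4krv)^{-1/2}\ge1$ and write $x\wedge y=x^Ty-y^Tx$. Say that a matrix has *type* $(m,w)$ if it is $w$ times a sum of $m$ wedges formed from $2m$ orthonormal vectors.

Set $\Theta_1=0$, and let $\Theta_2$ have type $(2^{k-2},w_2)$. This is possible because $r\ge2^{k-1}$. For $3\le l\le k$, suppose $\Theta_{l-1}$ has type $(2m,w_{l-1})$ with $m=2^{k-l}$. Name its orthonormal vectors so that

$$\Theta_{l-1}=w_{l-1}\sum_{a=1}^m(y_a\wedge x_a'+x_a\wedge y_a'),$$

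and define

$$F^\pm=\frac{tw_{l-1}}2\sum_{a=1}^m(y_a\pm x_a/t)\wedge(y_a'\pm x_a'/t),\qquad\Theta_l=F^+.$$

Expanding gives $\Theta_l-\Theta_{l-1}=F^-$. The matrix $\Theta_l$ has type $(m,w_l)$, with

$$w_l=\tfrac12(t+t^{-1})w_{l-1}\ge\max\{1,t/2\}\,w_{l-1}.$$

Let $\iota_l$ consist of the following $r$ rows:

- the vectors $x_a+y_a/t$ and $x_a'+y_a'/t$, introduced by block $l-1$;
- the vectors $x_a-y_a/t$ and $x_a'-y_a'/t$, introduced by block 1;
- an orthonormal basis of $\ker\Theta_{l-1}$, introduced by block 1.

Let $\iota_2$ consist of $e_1/t,\dots,e_r/t$, introduced by block 1. Finally, let blocks 1 and $k$ each introduce a further copy of $e_1,\dots,e_r$. There are no other rows. As before, row $i$ of $\Delta$ is $c_i\Theta_{j(i)}$, so (5) holds.

For $l\ge3$, the first group of overlap rows lies in $\ker F^-$, and the other two lie in $\ker F^+$. Thus $\Delta(\rho_l,:)=C(\rho_l,:)\Theta_l$ and $H_l=0$. Also $H_1=0$.

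Every row of $C$ has squared norm at most $2$, and block 2 introduces at most $r$ rows. So (5) gives $\|H_2\|_F\le2\sqrt r\,w_2/t$. The two copies of the standard basis give $\|H\|_F\ge\sqrt2\|\Theta_k\|_F=2w_k$. Hence

$$\|H\|_F\ge r^{-1/2}(t/2)^{k-1}\|H_2\|_F. \tag{7}$$

The squared singular values of each $C(\iota_l,:)$ belong to $\{2,2t^{-2},1,t^{-2}\}$. By Lemma 3, every overlap of $A^\pm$ has $\lambda_r\ge t^{-2}$. Every block has at most $kr$ rows, so its trace in $A^\pm$ is at most $4kr$ when $w_k\le1$. Dividing $C$ and $\Delta$ by $\sqrt{4kr}$ therefore gives (A2).

After this scaling, take $w_2$ as large as possible subject to $w_k\le1$ and $\|H_2\|_F\le\epsilon$. If $w_k=1$, then $\|H\|_F\ge1/(2kr)$. Otherwise $\|H_2\|_F=\epsilon$, and (7) applies. Lemma 3 completes the proof. $\square$

### A.4 Proof of Theorem 4

*Proof.* Since $\Gamma\le k^{3/2}$, the induction (4) applies. The bound on $\epsilon$ also gives $\sqrt k\,\xi\le v$.

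*Upper bound for $r=1$.* All the $W_l$ are equal. Lemma 1 bounds the error by $3k\xi\le7k\epsilon/\sqrt v$.

*Upper bound for $r=2$.* Identify $\mathbb R^2$ with $\mathbb C$. With $Q$ from (4) at $l=k$, the matrix $W_lQ^T$ is multiplication by $e^{\mathrm i\phi_l}$, where $|\phi_l|\le\pi/4$. Let $p_{li}$ be row $i$ of $P_l$. Stationarity in step 2a gives

$$\operatorname{Im}\sum_{i\in\iota_l}\overline{(c_i+p_{li})}\,(c_i+q_i)\,e^{\mathrm i(\phi_{j(i)}-\phi_l)}=0.$$

Put $T_l=\operatorname{tr}S_l\ge2v$. Expanding, and using Cauchy–Schwarz and $\sqrt k\,\xi\le\sqrt{T_l}$, we obtain

$$\Big|\sum_{i\in\iota_l}|c_i|^2\sin(\phi_l-\phi_{j(i)})\Big|\le\sum_{i\in\iota_l}|c_i||q_i|+2\xi\sqrt{T_l}.$$

Write each sine as $\beta_{li}(\phi_l-\phi_{j(i)})$ with $\beta_{li}\in[1/2,1]$. Set $T_l'=\sum_{i\in\iota_l}\beta_{li}|c_i|^2\ge T_l/2\ge v$ and $w_{li}=\beta_{li}|c_i|^2/T_l'$. Then

$$\phi_l=\sum_{i\in\iota_l}w_{li}\phi_{j(i)}+\chi_l,\qquad|\chi_l|\le\frac1{T_l'}\sum_{i\in\iota_l}|c_i||q_i|+\frac{3\xi}{\sqrt v}. \tag{8}$$

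Fix $l_0$ and start a random walk there. From $l\ge2$, it picks $i\in\iota_l$ with probability $w_{li}$ and moves to $j(i)<l$. It stops at $1$. Let $\pi_l$ be the probability that it visits $l$. Unrolling (8), and computing the expected total descent, gives

$$\phi_{l_0}-\phi_1=\sum_{l\ge2}\pi_l\chi_l,\qquad\sum_{l\ge2}\pi_l\sum_{i\in\iota_l}w_{li}\,(l-j(i))=l_0-1.$$

Let $N_i=\sum_{l:\,i\in\iota_l}\pi_l/T_l'$. Each term is at most $1/v$, and at most $l-j(i)$ terms have index $\le l$. Hence

$$N_i^2\le\frac2v\sum_{l:\,i\in\iota_l}\frac{\pi_l}{T_l'}\,(l-j(i)).$$

Since $|c_i|^2/T_l'\le2w_{li}$, it follows that $\sum_i|c_i|^2N_i^2\le4k/v$. By Cauchy–Schwarz,

$$|\phi_{l_0}-\phi_1|\le\sum_i|q_i||c_i|N_i+\frac{3k\xi}{\sqrt v}\le\frac{5k\xi}{\sqrt v}=\frac{11k\epsilon}v.$$

Thus $D\le22k\epsilon/v$, and Lemma 1 bounds the error by $26k^2\epsilon/v$.

*Lower bound for $r=1$.* Index the rows by $0,\dots,k$, and take $\rho_l=\{0,l\}$. Let $h=\epsilon/\sqrt{2v}\le1/2$. Set $(c_0,\Delta_0)=(\sqrt v,0)$. For $l\ge1$, set $(c_l,\Delta_l)=(1/2,0)$ if $l$ is odd and $(0,h)$ if $l$ is even.

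Both $A^\pm$ satisfy (A2), and $\|H_l\|_F\le\sqrt{2v}\,h=\epsilon$. The entries of $H$ between odd and even positive indices equal $h/2$. So $\|H\|_F\ge\lfloor k/2\rfloor h/\sqrt2\ge k\epsilon/(6\sqrt v)$, and Lemma 3 applies.

*Lower bound for $r=2$.* Let $m=\lfloor k/3\rfloor\ge k/5$, $h=\epsilon/(2v)$ and $\Theta=h\,e_1\wedge e_2$. Note that $mh\le1$. Take disjoint pairs of rows $U_0,\dots,U_m$ with $C(U_a,:)=\sqrt v\,I_2$ and $\Delta(U_a,:)=a\sqrt v\,\Theta$. The blocks, in order, are:

- the $m$ sets $U_{a-1}\cup U_a$;
- $m$ blocks, each consisting of $U_0$ and a new row $c_i=e_1/2$ with $\Delta_i=0$;
- $k-2m\ge m$ blocks, each consisting of $U_m$ and a new row $c_i=e_2/2$ with $\Delta_i=m\,c_i\Theta$.

In $A^\pm$, the overlaps have $\lambda_2\ge v$, and the block traces are at most $\max\{8v,4v+\frac12\}\le1$. The first $m$ blocks have $\|H_l\|_F=2vh=\epsilon$, and the others have $H_l=0$. The entries of $H$ between new rows of the second and third groups have absolute value $mh/4$. Hence $\|H\|_F\ge\sqrt2\,m^2h/4\ge k^2\epsilon/(150v)$, and Lemma 3 applies. $\square$

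### A.5 Proof of Theorem 5

*Proof.* Put $K=2/\sqrt v$, $\nu=3\sqrt k\,\xi$ and $\eta=14\sqrt k\,\epsilon/v\ge K\nu$. The sequence $a_l=(l-1)K^{(l-2)/2}\eta$ satisfies

$$a_{l-1}+\eta\le a_l\quad(l\ge2),\qquad Ka_{l-2}+\eta\le a_l\quad(l\ge3).$$

First suppose $a_k\le\sqrt v/4$. Then $\nu\le v/8$ and $\xi\le\sqrt v/10$. We show by induction that $d(W_l,W_1)\le\arcsin a_l$, which is clear for $l=1$.

Apply Lemma 2(a) to the whole overlap, with $Q=W_1$ and $\alpha=\arcsin a_{l-1}$. By (3), $\gamma\le a_{l-1}+\nu<\sqrt v$. The extra step of Algorithm 2 preserves the determinant, so $\det W_l=\det W_1$.

Let $X'$ and $X''$ be the submatrices of $C$ for the two parts of $\iota_l$. Weyl's inequality gives

$$v\le\lambda_3(X'^TX'+X''^TX'')\le\sigma_2(X')^2+\sigma_2(X'')^2.$$

The singular values compared by the algorithm are within $\xi$ of the true ones. The selected part therefore has $\sigma_2(C(J,:))\ge\sqrt{v/2}-2\xi\ge1/K$. So $s\ge1/K$ in Lemma 2(b), and there are two cases.

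If $J$ consists of the rows introduced by block $l-1$, take $Q=W_{l-1}$ and $\alpha=0$. Then $\gamma/s\le K\nu\le\eta<1$. Since $\arcsin$ is superadditive on $[0,1]$,

$$d(W_l,W_1)\le\arcsin a_{l-1}+\arcsin\eta\le\arcsin a_l.$$

Otherwise $l\ge3$, and $j(i)\le l-2$ for all $i\in J$. Take $Q=W_1$ and $\alpha=\arcsin a_{l-2}$. Then $\gamma/s\le Ka_{l-2}+\eta\le a_l<1$, which gives the same conclusion.

Thus $D\le2a_k$ when $a_k\le\sqrt v/4$. Since $D\le2$ always, we have $D\le8a_k/\sqrt v$ in every case. Lemma 1 bounds the error by

$$112\,k^{5/2}v^{-3/2}K^{(k-2)/2}\epsilon+10k\epsilon/v,$$

which implies the theorem. $\square$

## B Technical Results

**Lemma 1.** *Let $\xi=2.2\,\epsilon/\sqrt v$. For each $l$ we can write $\hat C_l=(C(\rho_l,:)+P_l)O_l$, with $O_l\in O(r)$ and $\|P_l\|_F\le\xi$. For either algorithm, put $W_l=O_l\hat W_l$, $q_i=P_{j(i)}(i,:)$ and $D=\max_{l,l'}\|W_l-W_{l'}\|_2$. Then row $i$ of $\hat C$ is $(c_i+q_i)W_{j(i)}$, we have $\sum_i|q_i|^2\le k\xi^2$, and*

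$$\|A-\hat A\|_F\le kD+2k\xi+k\xi^2\le kD+10k\epsilon/v.$$

*Proof.* The matrix $\hat C_l\hat C_l^T$ is a nearest SPSD matrix of rank at most $r$ to $\tilde A_l$ in Frobenius norm. So $\|\hat C_l\hat C_l^T-A_l\|_F\le2\epsilon$. Also $\lambda_r(A_l)\ge v$, since $\rho_l\supseteq\iota_l$ for $l\ge2$ and $\rho_1\supseteq\iota_2$.

By [9, Lemma 5.4], any $U,X\in\mathbb R^{m\times r}$ with $\sigma_r(X)>0$ satisfy

$$\min_{O\in O(r)}\|U-XO\|_F^2\le\frac{\|UU^T-XX^T\|_F^2}{2(\sqrt2-1)\,\sigma_r(X)^2}.$$

This gives $\|P_l\|_F\le\xi$. The formula for the rows of $\hat C$ and the bound on the $q_i$ follow from step 2b.

Let $B$ have rows $c_iW_{j(i)}$. Then $\|B\|_F^2=\operatorname{tr}A\le k$. Entry $(i,i')$ of $BB^T-A$ has absolute value at most $D|c_i||c_{i'}|$, so $\|BB^T-A\|_F\le kD$. Since $\|\hat C-B\|_F\le\sqrt k\,\xi$, we also have $\|\hat A-BB^T\|_F\le2k\xi+k\xi^2$. The last inequality of the lemma uses $\epsilon,v\le1$. $\square$

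**Lemma 2.** *Let $X,P,E\in\mathbb R^{m\times r}$. Let $Q,V_1,\dots,V_m\in O(r)$ satisfy $d(V_i,Q)\le\alpha<\pi/2$, and let $Y(i,:)=X(i,:)V_i+E(i,:)$. Put*

$$\gamma=\|X\|_F\sin\alpha+\|E\|_F+2\|P\|_F,\qquad\Phi(W)=\|Y-(X+P)W\|_F.$$

*(a) If $\gamma<\sigma_r(X)$, every minimizer of $\Phi$ over $O(r)$ has determinant $\det Q$.*

*(b) Let $r\ge2$ and $s^2=\sigma_{r-1}(X)^2+\sigma_r(X)^2$. If $\gamma<s$, every minimizer $W$ of $\Phi$ among orthogonal matrices of determinant $\det Q$ satisfies $d(W,Q)\le\arcsin(\gamma/s)$.*

*Proof.* After multiplying on the right by $Q^T$, we may assume $Q=I$. Put $\hat X=X+P$ and $Y'=(\cos\alpha)Y$. Minimizing $\Phi$ is equivalent to maximizing $\langle\hat XW,Y'\rangle$. For every $x$,

$$|(\cos\alpha)\,xV_i-x|^2\le|x|^2(\cos^2\alpha-2\cos^2\alpha+1)=|x|^2\sin^2\alpha .$$

Hence $Z=Y'-\hat X$ satisfies $\|Z\|_F\le\gamma-\|P\|_F$.

(a) We have $\sigma_r(\hat X)\ge\sigma_r(X)-\|P\|_F>\|Z\|_F$, so $\|\hat X^\dagger Z\|_2<1$. Therefore $\hat X^TY'=\hat X^T\hat X(I+\hat X^\dagger Z)$ has positive determinant. The unique minimizer is its orthogonal polar factor, which has determinant $1$.

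(b) Let $\theta=d(W,I)$, and assume $\theta>0$. Since $W\in SO(r)$, it has an invariant plane on which it rotates by $\theta\in(0,\pi]$. Identify this plane with $\mathbb C$ so that $W$ acts as $e^{\mathrm i\theta}$. Let $z,y\in\mathbb C^m$ list the projections onto it of the rows of $\hat X$ and $Y'$.

The projection of $X$ onto any plane has Frobenius norm at least $s$, so $|z|\ge s-\|P\|_F$. Also $|y-z|\le\|Z\|_F$. Hence

$$\sum_i\bar z_iy_i=|z|^2(1+\zeta),\qquad|\zeta|\le\frac{\gamma-\|P\|_F}{s-\|P\|_F}\le\frac\gamma s<1.$$

Varying the angle in this plane keeps $W$ in $SO(r)$ and leaves the contribution of the orthogonal complement unchanged. So $\theta$ maximizes $\operatorname{Re}\big(e^{-\mathrm i\theta}(1+\zeta)\big)$. It follows that $\theta=\arg(1+\zeta)\le\arcsin|\zeta|$. $\square$

**Lemma 3.** *For $C,\Delta\in\mathbb R^{n\times r}$, put $A^\pm=(C\pm\Delta)(C\pm\Delta)^T$, $H=C\Delta^T+\Delta C^T$ and $H_l=H(\rho_l,\rho_l)$.*

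*(a) Suppose both $A^\pm$ satisfy (A1) and (A2), and $\|H_l\|_F\le\epsilon$ for all $l$. Then there are observations, admissible for both matrices, on which every estimator has error at least $\|H\|_F$ for one of them.*

*(b) Suppose $X=C(J,:)$ and $\Delta(J,:)=X\Theta$ with $\Theta$ skew-symmetric. Then $H(J,J)=0$ and $A^\pm(J,J)=XX^T+X\Theta\Theta^TX^T\succeq XX^T$.*

*Proof.* The SPSD matrix $\tilde A=CC^T+\Delta\Delta^T$ satisfies $A^\pm=\tilde A\pm H$. Its blocks are therefore admissible observations of both matrices. Since $\|A^+-A^-\|_F=2\|H\|_F$, part (a) follows from the triangle inequality. For part (b), $H(J,J)=X(\Theta^T+\Theta)X^T=0$, so $A^\pm(J,J)=\tilde A(J,J)$. $\square$
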